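# Strong-Weak Nonlinear Bilevel Problems: Marginal Functions and the Dimension of the Follower

Claude

*Autonomous unpublished manuscript*

**Abstract** In a strong-weak bilevel problem, the leader minimizes a marginal function defined by a min-max over the follower's solution set. We ask which functions on a compact subset of $\mathbb R^n$ arise in this way from a compact follower's set, and how many follower variables they require. For continuous data, they are exactly the bounded functions $u$ whose oscillation index $\beta(u,\epsilon)$ is finite for every $\epsilon>0$, and one variable is enough. If the leader's objective is $C^2$ and the follower has $m$ variables, then $\beta(u,\epsilon)=O(\epsilon^{-(m+1)/2})$. Conversely, every bounded function satisfying such an estimate with a smaller exponent is obtained with $m$ variables, a fixed quadratic objective and a smooth convex lower level. For $m=1$, smooth problems give exactly the differences of bounded semicontinuous functions, which are also the marginal functions of the partial cooperation model. When the leader's set is $[0,1]$, each additional follower variable strictly enlarges the class given by smooth problems.

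**Keywords** Bilevel optimization · Marginal functions · Partial cooperation · Oscillation index · Differences of semicontinuous functions

**Mathematics Subject Classification (2020)** Primary: 91A65 · 90C31; Secondary: 26A21 · 49J53

## 1 Introduction

Let $A$ be a nonempty compact subset of $\mathbb R^n$ and $B$ a nonempty compact metric space. Two continuous functions $F:A\times B\times B\to\mathbb R$ and $f:A\times B\to\mathbb R$ define the strong-weak Stackelberg problem

$$(S):\qquad \min_{x\in A}u(x),\qquad u(x)=\inf_{y\in\mathcal M(x)}\ \sup_{z\in\mathcal M(x)}F(x,y,z),$$

in which $\mathcal M(x)$ consists of the solutions of the follower's problem

$$\mathcal P(x):\qquad \min_{z\in B}f(x,z).$$

The model is due to Aboussoror and Loridan [2]. The marginal function $u$ determines the global, local and approximate solutions of $(S)$, so it is natural to ask:

*Which functions are marginal functions of strong-weak problems, and how many follower variables does a given function require?*

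Two examples show what is involved.

*Example 1* (Partial cooperation) Let $\hat F:A\times B\to\mathbb R$ be continuous and let $\alpha\in[0,1]$. The choice $F(x,y,z)=\alpha\hat F(x,y)+(1-\alpha)\hat F(x,z)$ gives

$$u(x)=\alpha\min_{y\in\mathcal M(x)}\hat F(x,y)+(1-\alpha)\max_{z\in\mathcal M(x)}\hat F(x,z).\tag{1}$$

The strong problem corresponds to $\alpha=1$ and the weak problem to $\alpha=0$. Much of the literature, such as [4, 10, 13], works with this model. One may ask whether every strong-weak problem can be put in the form (1) by enlarging the follower's problem.

*Example 2* (Counting binary digits) For $x\in[0,1]$, set $\nu(x)=l$ if $x$ is a sum of $l\ge0$ distinct numbers among $\frac12,\frac14,\frac18,\dots$, and set $\nu(x)=+\infty$ if $x$ is not such a finite sum. For $q>0$, let

$$u_q(x)=\frac{(-1)^{\nu(x)}}{(1+\nu(x))^{1/q}}\quad\text{if }\nu(x)<+\infty,\qquad u_q(x)=0\quad\text{otherwise}.$$

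We will see that for $q\ge1$ the function $u_q$ has no representation (1). It is nevertheless the marginal function of a smooth strong-weak problem, and the least possible number of follower variables is exactly $\lfloor 2q\rfloor$.

Earlier work on $(S)$ concerns regularization [2], algorithms and complexity in the linear case [4, 10, 13], and existence of solutions; see [5] for a survey of regularization methods. Aboussoror, Adly and Saissi [1] prove existence when, for every $(x,y)$, some solution of $\mathcal P(x)$ maximizes $F(x,y,\cdot)$ over $B$. They point to the complicated form of $u$ as a main difficulty of the model.

The closest work to ours is that of Bolte, Le, Pauwels and Vaiter [3], who study the corresponding representation question for strong and weak problems. They show that every proper lower semicontinuous function with closed domain is the marginal function of an unconstrained smooth strong problem with three follower variables. They also characterize the marginal functions of polynomial problems. With compact strategy sets, strong and weak marginal functions are semicontinuous, whereas strong-weak ones need not be. To our knowledge, the latter have not been described before.

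Our answer uses the oscillation index $\beta(u,\epsilon)$ from the theory of Baire class one functions [6, 8, 9]. Roughly speaking, it counts how many times jumps of size $\epsilon$ can accumulate on one another (Definition 2). We prove the following.

- For continuous data, the marginal functions of $(S)$ are exactly the bounded functions whose index is finite for every $\epsilon>0$. One follower variable suffices (Theorem 2).
- If $B\subset\mathbb R^m$ and $F$ is $C^2$, then $\beta(u,\epsilon)=O(\epsilon^{-(m+1)/2})$. Conversely, every bounded $u$ with $\beta(u,\epsilon)=O(\epsilon^{-q})$ for some $q<(m+1)/2$ is obtained in dimension $m$. One can take $f$ smooth and convex in $z$, and $F$ equal to a quadratic polynomial that depends only on $m$ (Theorem 3).
- For $0<\alpha<1$, the model (1) gives exactly the differences of bounded semicontinuous functions. Smooth strong-weak problems with one follower variable give the same class (Proposition 3 and Theorem 3).

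For $m\ge2$ we do not characterize the marginal functions whose growth exponent equals $(m+1)/2$. We do show that the order of growth of the index cannot decide this borderline case (Examples 3 and 4).

Section 2 contains two results on the lower level, a realization result and an inequality for nested compact sets. Section 3 treats continuous data and then smooth data, and ends with the examples.

## 2 The Lower Level Problem: Solution Sets and Their Growth

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_R$ for the closed ball of radius $R$ centered at the origin, and $t_+=\max\{t,0\}$. Hessians are measured in the operator norm. The following assumption is in force throughout.

- (2.1) The set $B$ is a nonempty compact metric space, and $f$ is continuous on $A\times B$.

**Definition 1** Let $\mathcal K(B)$ be the space of nonempty compact subsets of $B$. It is compact for the Hausdorff distance $d_H$.

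1) A *criterion* is a continuous function $\Psi:A\times\mathcal K(B)\to\mathbb R$. We set $\Psi_{\mathcal M}(x)=\Psi(x,\mathcal M(x))$.
2) A criterion is *nondecreasing* if $\Psi(x,K)\le\Psi(x,L)$ whenever $K\subset L$.

*Remark 1*

1) The multifunction $\mathcal M$ has nonempty values and a closed graph. Hence every sequence $x_i\to x$ in $A$ has a subsequence along which $\mathcal M(x_i)$ converges in $\mathcal K(B)$ to a set $K\subset\mathcal M(x)$. Along this subsequence, $\Psi_{\mathcal M}(x_i)\to\Psi(x,K)$ for every criterion $\Psi$.
2) The function $\Psi_{\mathcal M}$ is always bounded. By 1), it is upper semicontinuous when $\Psi$ is nondecreasing.

We first show that prescribed convex solution sets can be produced by a smooth convex lower level. As in [3], we use Whitney's theorem [11] that every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function.

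**Proposition 1** *Let $B\subset\mathbb R^m$ be a compact cube. Let $M:A\rightrightarrows B$ have a closed graph and nonempty convex values. Then there is $f\in C^\infty(\mathbb R^n\times\mathbb R^m)$, convex in $z$, such that $\mathcal M(x)=M(x)$ for all $x\in A$.*

*Proof* Let $(\ell_i)_{i\ge1}$ enumerate the affine functions on $\mathbb R^m$ with rational coefficients. The set

$$C_i=\{x\in A:\ \ell_i(z)\ge0\text{ for some }z\in M(x)\}$$

is compact. Let $\varphi_i\ge0$ be a $C^\infty$ function with zero set $C_i$. Let $\theta\ge0$ be a convex $C^\infty$ function on $\mathbb R$ with zero set $(-\infty,0]$. Set

$$f(x,z)=\sum_{i\ge1}c_i\,\varphi_i(x)\,\theta(\ell_i(z)),$$

where $c_i>0$ is so small that the $i$-th term has $C^i$ norm at most $2^{-i}$ on the ball of radius $i$. Then $f$ is nonnegative, $C^\infty$, and convex in $z$.

Let $x\in A$. If $z\in M(x)$, then for each $i$ either $x\in C_i$ or $\ell_i(z)<0$, so $f(x,z)=0$. If $z\notin M(x)$, strict separation gives an index $i$ with $\ell_i<0$ on $M(x)$ and $\ell_i(z)>0$. Then $f(x,z)>0$. □

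The next inequality bounds the increase of the maximum of a smooth function when its domain is enlarged. The right-hand side does not depend on the function, and it is additive along increasing chains of sets. The exponent is the one that governs the volume of a spherical cap, familiar from the approximation of convex bodies [7]. Here the sets need not be convex.

**Proposition 2** *There is a constant $C_m$ with the following property. Let $K\subset L\subset\mathbb B_R\subset\mathbb R^m$ be nonempty compact sets. Let $g\in C^2(\mathbb R^m)$ satisfy $|\nabla g|\le2$ and $\|\nabla^2g\|\le2$ on $\mathbb B_R$. Then*

$$\Big(\max_Lg-\max_Kg\Big)^{(m+1)/2}\le C_m\int_{\mathbb B_{2R+1}}\big(d(w,K)-d(w,L)\big)\,dw.$$

*Proof* The integrand is nonnegative, so we may assume that $\delta=\max_Lg-\max_Kg$ is positive. Note that $\delta\le4R$. Let $z_0$ maximize $g$ on $L$, and set $a=\nabla g(z_0)$. For $z\in K$ and $\zeta=z-z_0$, Taylor's formula gives

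$$-\delta\ge g(z)-g(z_0)\ge\langle a,\zeta\rangle-|\zeta|^2.$$

Consider the set

$$\mathcal T=\Big\{ta+h:\ \tfrac18\le t\le\tfrac14,\ |h|\le\tfrac14\sqrt\delta\Big\}.$$

For $v=ta+h\in\mathcal T$ we have

$$|\zeta-v|^2-|v|^2=2t\big(|\zeta|^2-\langle a,\zeta\rangle\big)+(1-2t)|\zeta|^2-2\langle h,\zeta\rangle\ge\frac\delta4-2|h|^2\ge\frac\delta8 .$$

Thus $d(z_0+v,K)^2\ge|v|^2+\delta/8$, while $d(z_0+v,L)\le|v|\le(|a|+\sqrt\delta)/4$. It follows that

$$d(z_0+v,K)-d(z_0+v,L)\ge\frac{\delta/8}{2|v|+\sqrt{\delta/8}}\ge\frac{\delta}{8(|a|+\sqrt\delta)}.\tag{2}$$

The set $\mathcal T$ is the sum of a segment of length $|a|/8$ and a ball of radius $\sqrt\delta/4$. Its volume is therefore at least $c_m\delta^{(m-1)/2}(|a|+\sqrt\delta)$, where $c_m>0$ depends only on $m$. Moreover, $|z_0+v|\le R+\frac12+\frac12\sqrt R\le2R+1$. Integrating (2) over $\mathcal T$ proves the result with $C_m=8/c_m$. □

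## 3 The First Level Problem: Description of the Marginal Functions

We will use two assumptions on the leader's objective.

- (3.1) The function $F$ is continuous on $A\times B\times B$.
- (3.2) We have $B\subset\mathbb R^m$, and $F$ extends to a function on $A\times B\times\mathbb R^m$ which is twice differentiable in $z$, with $F$, $\nabla_zF$ and $\nabla^2_zF$ continuous.

Under (3.1), uniform continuity of $F$ shows that

$$\Phi(x,K)=\min_{y\in K}\max_{z\in K}F(x,y,z)$$

is a criterion. The marginal function of $(S)$ is $\Phi_{\mathcal M}$.

### 3.1 The Oscillation Index: Basic Estimates

**Definition 2** [8, 9] Let $u:A\to\mathbb R$ be bounded and let $\epsilon>0$. Define closed sets $A_j=A_j(u,\epsilon)$ by $A_0=A$ and

$$A_{j+1}=\{x\in A_j:\ \operatorname{diam}u(A_j\cap U)\ge\epsilon\text{ for every neighborhood }U\text{ of }x\}.$$

The *oscillation index* $\beta(u,\epsilon)$ is the least integer $j$ with $A_j=\emptyset$. We set $\beta(u,\epsilon)=+\infty$ if there is no such integer.

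The index is nonincreasing in $\epsilon$. We measure its growth by

$$\kappa(u)=\limsup_{\epsilon\to0^+}\frac{\log\beta(u,\epsilon)}{\log(1/\epsilon)}\in[0,+\infty].$$

When $\beta(u,\epsilon)$ is finite, we define the *rank* $r_\epsilon(x)=\max\{j:x\in A_j\}$. By the definition of the sets $A_j$, every $x\in A$ has a neighborhood $U$ in $A$ such that, for $x'\in U$,

$$r_\epsilon(x')\le r_\epsilon(x),\qquad\text{and}\qquad r_\epsilon(x')=r_\epsilon(x)\ \Longrightarrow\ |u(x')-u(x)|<\epsilon.\tag{3}$$

In particular, $r_\epsilon$ is upper semicontinuous.

Let $\mathcal D(A)$ be the space of differences of two bounded upper semicontinuous functions on $A$. We recall a result of Haydon, Odell and Rosenthal.

**Theorem 1** [8, Proposition 2.3] *A bounded function $u:A\to\mathbb R$ is a uniform limit of elements of $\mathcal D(A)$ if and only if $\beta(u,\epsilon)<+\infty$ for every $\epsilon>0$.*

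Our upper bounds on the index of a marginal function come from the following lemma.

**Lemma 1** *Let $\Psi$ and $W$ be criteria and let $\epsilon>0$. Assume that $W(x,L)-W(x,K)\ge1$ whenever $K\subset L$ and $|\Psi(x,L)-\Psi(x,K)|\ge\epsilon$. Then*

$$\beta(\Psi_{\mathcal M},2\epsilon)\le1+\max W-\min W.$$

*Proof* Set $u=\Psi_{\mathcal M}$ and $A_j=A_j(u,2\epsilon)$. If $x\in A_{j+1}$, there are points $x_i\to x$ in $A_j$ with $\liminf_i|u(x_i)-u(x)|\ge\epsilon$. By Remark 1 we may assume that $\mathcal M(x_i)\to K\subset\mathcal M(x)$. Then $|\Psi(x,\mathcal M(x))-\Psi(x,K)|\ge\epsilon$, and so

$$W_{\mathcal M}(x)\ge1+W(x,K)=1+\lim_iW_{\mathcal M}(x_i)\ge1+\inf_{A_j}W_{\mathcal M}.$$

By induction, $W_{\mathcal M}\ge j+\min W$ on $A_j$. Hence $A_j$ is empty for $j>\max W-\min W$. □

In the opposite direction, a polynomial bound on the index allows all the jumps of $u$ to be controlled by those of one semicontinuous function.

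**Lemma 2** *Let $u:A\to\mathbb R$ be bounded, with $\kappa(u)<q<+\infty$. There are an upper semicontinuous function $\rho:A\to[0,\frac12]$ and a constant $C>0$ with the following property. If $x_i\to x$, $u(x_i)\to t$ and $\rho(x_i)\to\sigma$, then*

$$|t-u(x)|\le C\,(\rho(x)-\sigma)^{1/q}.\tag{4}$$

*Proof* Let $\epsilon_k=2^{-k}(1+\sup u-\inf u)$ for $k\ge1$. Since $\kappa(u)<q$, the series $\sum_k\epsilon_k^q\,\beta(u,\epsilon_k)$ converges. Hence

$$\rho=b\sum_{k\ge1}\epsilon_k^q\,r_{\epsilon_k}$$

converges uniformly, is upper semicontinuous, and takes values in $[0,\frac12]$ for a small $b>0$. In particular $\sigma\le\rho(x)$, which settles the case $t=u(x)$.

If $t\ne u(x)$, choose $k$ with $\epsilon_k<|t-u(x)|\le2\epsilon_k$. By (3), $r_{\epsilon_k}(x_i)\le r_{\epsilon_k}(x)-1$ for large $i$. The sum of the other terms of $\rho$ is upper semicontinuous. Therefore

$$\rho(x)-\sigma\ge b\,\epsilon_k^q\ge b\,2^{-q}|t-u(x)|^q.\qquad\square$$

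### 3.2 Continuous Data: An Exact Characterization

We start with the partial cooperation model.

**Proposition 3** *Fix $\alpha\in(0,1)$. As $B$ and $f$ vary subject to (2.1) and $\hat F$ varies over continuous functions, the functions (1) are exactly the elements of $\mathcal D(A)$.*

*Proof* The criteria $\max_K\hat F(x,\cdot)$ and $-\min_K\hat F(x,\cdot)$ are nondecreasing. By Remark 1, the function (1) belongs to $\mathcal D(A)$.

Conversely, write $u\in\mathcal D(A)$ as $u=a+b$, with $a$ and $b$ bounded, $a$ lower semicontinuous and $b$ upper semicontinuous. After moving a constant from $a$ to $b$, we have $a\le0\le b$. The multifunction

$$M(x)=\Big[\frac{a(x)}{\alpha},\frac{b(x)}{1-\alpha}\Big]$$

has a closed graph. Apply Proposition 1 and take $\hat F(x,y)=y$. □

*Remark 2* Likewise, the intervals $[u(x),\sup u]$ realize every bounded lower semicontinuous $u$ by a strong problem, and the intervals $[\inf u,u(x)]$ realize every bounded upper semicontinuous $u$ by a weak problem. Thus, for each $\alpha\in[0,1]$, all the functions (1) are already obtained with one follower variable and smooth data.

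**Proposition 4** *For every criterion $\Psi$ and every $\epsilon>0$, the index $\beta(\Psi_{\mathcal M},\epsilon)$ is finite. If $B\subset\mathbb R^m$ and $\Psi(x,\cdot)$ is Lipschitz for $d_H$, uniformly in $x$, then $\kappa(\Psi_{\mathcal M})\le m$.*

*Proof* Choose $\delta>0$ such that $d_H(K,L)<\delta$ implies $|\Psi(x,K)-\Psi(x,L)|<\epsilon$ for all $x$. Let $\mathcal N$ be a finite $\delta/3$-net of $B$. Let $\chi$ be continuous and nonincreasing, equal to $1$ on $[0,\delta/3]$ and to $0$ on $[2\delta/3,+\infty)$. Set

$$W(x,K)=\sum_{w\in\mathcal N}\chi(d(w,K)).$$

Suppose that $K\subset L$ and $|\Psi(x,L)-\Psi(x,K)|\ge\epsilon$. Then some $z\in L$ satisfies $d(z,K)\ge\delta$. When $K$ is replaced by $L$, the term of a point of $\mathcal N$ nearest to $z$ increases from $0$ to $1$, and no term decreases. Lemma 1 gives $\beta(\Psi_{\mathcal M},2\epsilon)\le1+\operatorname{card}\mathcal N$.

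In the Lipschitz case we can take $\delta$ proportional to $\epsilon$, and $\operatorname{card}\mathcal N=O(\epsilon^{-m})$. □

**Theorem 2** *For a bounded function $u:A\to\mathbb R$, the following are equivalent.*

- i) *$u$ is the marginal function of a problem $(S)$ satisfying (2.1) and (3.1).*
- ii) *$u=\Psi_{\mathcal M}$ for some lower level satisfying (2.1) and some criterion $\Psi$.*
- iii) *$\beta(u,\epsilon)<+\infty$ for every $\epsilon>0$.*
- iv) *$u$ is a uniform limit of partial cooperation marginal functions (1).*
- v) *$u$ is the marginal function of a problem $(S)$ in which $B=[0,1]$, $f$ is $C^\infty$ and convex in $z$, and $F$ is continuous and independent of $x$.*

*Proof* The implications v) ⇒ i) ⇒ ii) are clear, and ii) ⇒ iii) is Proposition 4. The equivalence of iii) and iv) follows from Theorem 1 and Proposition 3.

Assume iii). To prove v), we may suppose that $0\le u\le1$. We first write $u$ as a continuous function of a semicontinuous one, starting from the usual approximation of $u$ on the level sets of the rank (compare [6, 8]). For $k\ge1$, abbreviate $r_{2^{-k}}$ to $r^k$ and set

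$$\bar u_k(x)=\inf_U\ \sup\{u(x'):\ x'\in U,\ r^k(x')=r^k(x)\},$$

where $U$ runs over the neighborhoods of $x$ in $A$. This function is upper semicontinuous on each level set of $r^k$. By (3), $u\le\bar u_k\le\min\{1,u+2^{-k}\}$. Define

$$s_k=(2^k+1)\,r^k+\lfloor2^k\bar u_k\rfloor .$$

The function $s_k$ takes finitely many nonnegative integer values. It is upper semicontinuous. Indeed, at a point $x'$ close to $x$, either the rank is smaller, which forces $s_k(x')<s_k(x)$, or the rank is the same and the second term is not larger. Since $s_k$ determines its second term,

$$s_k(x)=s_k(x')\ \Longrightarrow\ |u(x)-u(x')|\le2^{1-k}.\tag{5}$$

Let $\delta_0=1$ and $\delta_k=\delta_{k-1}/(4+4\max s_k)$. Then $\sum_{l>k}\delta_l\max s_l\le\delta_k/3$ for all $k\ge0$. The function $\tau=\sum_{k\ge1}\delta_ks_k$ is therefore upper semicontinuous, with values in $[0,1]$. If $l$ is the first index with $s_l(x)\ne s_l(x')$, then $|\tau(x)-\tau(x')|\ge2\delta_l/3$. Together with (5), this gives

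$$|\tau(x)-\tau(x')|<\tfrac23\delta_k\ \Longrightarrow\ |u(x)-u(x')|\le2^{1-k}.$$

Hence $u=g\circ\tau$ for a uniformly continuous function $g$ on $\tau(A)$. Extend $g$ continuously to $[0,1]$, and let $\omega(h)=\max\{|g(a)-g(b)|:|a-b|\le h\}$. This modulus is continuous and nondecreasing, with $\omega(0)=0$.

By Proposition 1 we can choose $f$ so that $\mathcal M(x)=[0,\tau(x)]$. Take

$$F(x,y,z)=g(y)+\omega\big((z-y)_+\big).$$

For $y\in\mathcal M(x)$,

$$\max_{z\in\mathcal M(x)}F(x,y,z)=g(y)+\omega(\tau(x)-y)\ge g(\tau(x))=u(x),$$

with equality at $y=\tau(x)$. □

### 3.3 Smooth Data: The Role of the Dimension

Let $\mathcal S_m(A)$ be the set of marginal functions of the problems $(S)$ that satisfy (2.1) and (3.2) with $B\subset\mathbb R^m$. Clearly $\mathcal S_m(A)\subset\mathcal S_{m+1}(A)$. In this subsection,

$$p=\frac{m+1}2 .$$

**Proposition 5** *Under (2.1) and (3.2), there is a continuous function $V$ on $\mathcal K(B)$ such that*

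$$\big(\Phi(x,L)-\Phi(x,K)\big)_+^{\,p}\le V(L)-V(K)\qquad\text{for }x\in A,\ K\subset L.\tag{6}$$

*Moreover, $\beta(\Phi_{\mathcal M},\epsilon)=O(\epsilon^{-p})$ as $\epsilon\to0^+$.*

*Proof* Choose $R$ with $B\subset\mathbb B_R$. Choose $\Lambda>0$ such that $|\nabla_zF|$ and $\|\nabla_z^2F\|$ are at most $2\Lambda$ on $A\times B\times\mathbb B_R$. Set

$$V(K)=-C_m\Lambda^p\int_{\mathbb B_{2R+1}}d(w,K)\,dw .$$

This function is Lipschitz for $d_H$. Let $K\subset L$, and let $y\in K$ attain the minimum that defines $\Phi(x,K)$. Since $y\in L$,

$$\Phi(x,L)-\Phi(x,K)\le\max_LF(x,y,\cdot)-\max_KF(x,y,\cdot).$$

Proposition 2, applied to $F(x,y,\cdot)/\Lambda$, gives (6).

Now let $W=2\epsilon^{-p}V-\epsilon^{-1}\Phi$. For $K\subset L$, set $t=(\Phi(x,L)-\Phi(x,K))/\epsilon$. By (6),

$$W(x,L)-W(x,K)\ge2t_+^p-t.$$

Since $p\ge1$, the right-hand side is at least $1$ when $|t|\ge1$. Lemma 1 yields

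$$\beta(\Phi_{\mathcal M},2\epsilon)\le1+2\epsilon^{-p}(\max V-\min V)+\epsilon^{-1}(\max\Phi-\min\Phi).\qquad\square$$

For the converse, a single objective function will suffice. Write $y=(\tilde y,y_m)\in\mathbb R^{m-1}\times\mathbb R$, and let

$$Q_m(y,z)=y_m+z_m+\langle\tilde y,\tilde z\rangle-|\tilde y|^2,$$

with $Q_1(y,z)=y+z$.

**Definition 3** A problem $(S)$ is in *normal form in dimension $m$* if $B$ is a compact cube in $\mathbb R^m$, the function $f$ is $C^\infty$ and convex in $z$, and $F(x,y,z)=Q_m(y,z)$.

The difficulty in realizing a given $u$ comes from the closed graph of $\mathcal M$. Limits of optimal points $y$ at nearby strategies remain available at $x$, and they could bring the value below $u(x)$. The set $\mathcal M(x)$ must therefore contain points $z$ that make these limits expensive enough. Condition iii) below expresses this requirement.

**Proposition 6** *Let $m\ge2$ and $R>0$, and let $u:A\to\mathbb R$ be bounded. Suppose that each $x\in A$ is assigned a function $G_x\in C^1(\mathbb R^{m-1})$ and a point $\gamma_x\in\mathbb B_R\subset\mathbb R^{m-1}$ such that*

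- i) *$\nabla G_x$ is 1-Lipschitz, and $G_x$ vanishes outside $\mathbb B_R$;*
- ii) *$x\mapsto G_x(\xi)$ is upper semicontinuous for each $\xi$;*
- iii) *whenever $x_i\to x$ in $A$,*
$$\liminf_i\big[u(x_i)+G_x(\gamma_{x_i})-G_{x_i}(\gamma_{x_i})\big]\ge u(x).$$

*Then $u$ is the marginal function of a problem in normal form in dimension $m$.*

*Proof* Set $H_x(\xi)=G_x(\xi)+\frac12|\xi|^2$. By i), $H_x$ is convex and $H_x-|\cdot|^2$ is concave. For $\xi\in\mathbb B_R$, condition i) also gives $|\nabla G_x(\xi)|\le R-|\xi|$ and $|G_x(\xi)|\le R^2/2$. Hence, on $\mathbb B_R$,

$$|\nabla H_x(\xi)|\le R,\qquad|H_x(\xi)|\le R^2,\qquad\big|H_x(\xi)-|\xi|^2\big|\le R^2.\tag{7}$$

Let $T=\|u\|_\infty+2R^2$. For $x\in A$ and $\xi\in\mathbb B_R$, define

$$y(x)=\big(\gamma_x,\ u(x)-T-H_x(\gamma_x)+|\gamma_x|^2\big),$$

$$z(x,\xi)=\big(\nabla H_x(\xi),\ T+H_x(\xi)-\langle\xi,\nabla H_x(\xi)\rangle\big).$$

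By (7), these points lie in a bounded subset of $\mathbb B_R\times\mathbb R$. The last coordinate of $y(x)$ is at most $-R^2$, and that of $z(x,\xi)$ is nonnegative.

Let $E$ be the closure of the set of all pairs $(x,y(x))$ and $(x,z(x,\xi))$, and let

$$M(x)=\operatorname{conv}\{w:(x,w)\in E\}.$$

Since $E$ is compact, Carathéodory's theorem shows that $M$ has a compact graph. By Proposition 1, we can arrange that $\mathcal M=M$ on a sufficiently large cube $B$.

We claim that every $w\in M(x)$ satisfies

$$w_m+\langle\xi,\tilde w\rangle\le T+H_x(\xi)\quad\text{for all }\xi\in\mathbb B_R,\tag{8}$$

$$w_m+H_x(\tilde w)-|\tilde w|^2\ge u(x)-T.\tag{9}$$

Each condition defines a convex set of points $w$. It therefore suffices to consider $(x,w)\in E$, and there are two cases.

1) Suppose that $w=\lim z(x_i,\xi_i)$ with $x_i\to x$. The left-hand side of (8), evaluated at $z(x_i,\xi_i)$, equals
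$$T+H_{x_i}(\xi_i)+\langle\xi-\xi_i,\nabla H_{x_i}(\xi_i)\rangle,$$
which is at most $T+H_{x_i}(\xi)$ by convexity. Condition ii) gives (8). In (9), the left-hand side is at least $-R^2$ and the right-hand side is at most $-2R^2$.

2) Suppose that $w=\lim y(x_i)$ with $x_i\to x$. In (8), the left-hand side is nonpositive and the right-hand side is nonnegative. By continuity of $H_x$, the left-hand side of (9) is the limit of
$$u(x_i)-T+G_x(\gamma_{x_i})-G_{x_i}(\gamma_{x_i}).$$
Condition iii) gives (9).

This proves the claim. Now let $y\in M(x)$, so that $\tilde y\in\mathbb B_R$. With $\xi=\tilde y$, inequality (8) is an equality at $w=z(x,\tilde y)\in M(x)$. Consequently

$$\max_{z\in M(x)}Q_m(y,z)=y_m-|\tilde y|^2+T+H_x(\tilde y).$$

This is at least $u(x)$ by (9), and it equals $u(x)$ at $y=y(x)$. □

We next build an increasing family of functions to which Proposition 6 will be applied. The use of nested plateaus is in the spirit of Whitney's example [12] and of related counterexamples to Sard's theorem.

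Let $m\ge2$ and $\Gamma=[\frac14,\frac34]^{m-1}$. Fix $\eta>0$ and a $C^\infty$ function $\phi$ with compact support in $(0,1)^{m-1}$ such that

$$0\le\phi\le\eta,\qquad\phi=\eta\ \text{ on }\Gamma,\qquad\|\nabla^2\phi\|\le1.$$

**Lemma 3** *Let $N\ge4$ be even and let $D=(N/2)^{m+1}$. There are functions $P_s\in C^1(\mathbb R^{m-1})$ and points $\pi_s\in[0,1]^{m-1}$, indexed by $s\in[0,1)$, such that*

- i) *$P_0=0$, $0\le P_s\le\phi$, and $\nabla P_s$ is 1-Lipschitz;*
- ii) *$s\mapsto P_s$ is nondecreasing, and right-continuous for the uniform norm;*
- iii) *if $k\ge1$ and $s'-s\ge D^{-k}$, then $P_{s'}(\pi_s)-P_s(\pi_s)\ge\frac\eta2N^{-2k}$.*

*Proof* Divide $\Gamma$ into $I=(N/2)^{m-1}$ cubes of side $1/N$. Write them as $T_i([0,1]^{m-1})$ for $0\le i<I$, where $T_i(\xi)=a_i+\xi/N$. The functions $\phi_i=\phi\circ T_i^{-1}$ have disjoint supports contained in $\Gamma$, so $\sum_i\phi_i\le\phi$.

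Each digit $e\in\{0,\dots,D-1\}$ can be written uniquely as $e=jI+i$ with $0\le j<N^2/4$ and $0\le i<I$. Set

$$S_e=T_i,\qquad g_e=N^{-2}\Big(j\phi+\sum_{l<i}\phi_l\Big).$$

These functions have three properties.

- a) $0\le g_e\le\phi/4$, because $j+1\le N^2/4$.
- b) $g_{e'}-g_e\ge N^{-2}\phi\circ S_e^{-1}$ for $e'>e$. It suffices to check this for $e'=e+1$. There is equality if $i<I-1$, and the case $i=I-1$ follows from $\sum_l\phi_l\le\phi$.
- c) $g_e$ is constant on $S_e([0,1]^{m-1})$, and $\|\nabla^2g_e\|\le1$. For the bound, note that $\nabla^2\phi$ vanishes on $\Gamma$, which contains the disjoint supports of the $\phi_l$.

Let $s=\sum_{k\ge1}e_kD^{-k}$ be the expansion of $s$ whose digits are not eventually all equal to $D-1$. Set

$$\Sigma_0=\mathrm{id},\qquad\Sigma_k=S_{e_1}\circ\dots\circ S_{e_k},\qquad U_k=\Sigma_k([0,1]^{m-1}).$$

The cubes $U_k$ decrease to a point, which we call $\pi_s$. Define

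$$P_s=\sum_{k\ge1}N^{-2(k-1)}\,g_{e_k}\circ\Sigma_{k-1}^{-1}.$$

The gradient of the $k$-th term is $O(N^{-(k-1)})$, so the series converges in $C^1$. By a) and c), the Hessian of the $k$-th term has norm at most $1$ and vanishes outside $U_{k-1}\setminus U_k$. These sets are pairwise disjoint. Hence all partial sums have 1-Lipschitz gradients, and so does $P_s$.

We have $\phi\circ\Sigma_l^{-1}\le\phi\circ\Sigma_{l-1}^{-1}$ for all $l\ge1$. Thus a) gives, for $k\ge0$,

$$0\le\sum_{l>k}N^{-2(l-1)}g_{e_l}\circ\Sigma_{l-1}^{-1}\le\frac{N^{-2k}}{4(1-N^{-2})}\,\phi\circ\Sigma_k^{-1}\le\frac12N^{-2k}\,\phi\circ\Sigma_k^{-1}.\tag{10}$$

The case $k=0$, together with $g_0=0$, completes the proof of i). Numbers slightly larger than $s$ have the same first $k$ digits as $s$, so (10) also gives right-continuity.

Let $s<s'$, and let $l$ be the first position at which their digits differ. The first $l-1$ terms of $P_s$ and $P_{s'}$ agree. Apply b) to the $l$-th terms and (10) to the tail of $P_s$. With $\Sigma_l$ formed from the digits of $s$, we obtain

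$$P_{s'}-P_s\ge\tfrac12N^{-2l}\,\phi\circ\Sigma_l^{-1}\ge0 .$$

This proves ii). Since $\pi_s\in U_{l+1}\subset\Sigma_l(\Gamma)$, the middle expression equals $\frac\eta2N^{-2l}$ at $\pi_s$. Finally, $s'-s\ge D^{-k}$ forces $l\le k$, which proves iii). □

We can now prove the main result.

**Theorem 3** *Let $m\ge1$ and let $u:A\to\mathbb R$ be bounded.*

- i) *If $u\in\mathcal S_m(A)$, then $\beta(u,\epsilon)=O(\epsilon^{-(m+1)/2})$ as $\epsilon\to0^+$. In particular, $\kappa(u)\le(m+1)/2$.*
- ii) *If $\kappa(u)<(m+1)/2$, then $u$ is the marginal function of a problem in normal form in dimension $m$. In particular, $u\in\mathcal S_m(A)$.*
- iii) *$\mathcal S_1(A)=\mathcal D(A)$, and each element of this space is the marginal function of a problem in normal form in dimension $1$.*

*Proof* Assertion i) is contained in Proposition 5.

We prove iii) next. If $m=1$, then $p=1$, and (6) shows that $V$ and $V-\Phi$ are nondecreasing criteria. By Remark 1,

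$$\Phi_{\mathcal M}=V_{\mathcal M}-(V-\Phi)_{\mathcal M}\in\mathcal D(A).$$

Conversely, write $u\in\mathcal D(A)$ as $a+b$, as in the proof of Proposition 3. Proposition 1 provides a lower level with $\mathcal M(x)=[a(x),b(x)]$. The marginal function for $Q_1$ is then $a+b$.

For ii), choose $q$ with $\kappa(u)<q<p$, and let $\rho$ and $C$ be given by Lemma 2.

If $m=1$, then $q<1$, and (4) implies $|t-u(x)|\le C(\rho(x)-\sigma)$. Hence $C\rho-u$ is upper semicontinuous. Thus $u\in\mathcal D(A)$, and iii) applies.

Let $m\ge2$. Since $2q<m+1$, we can choose an even $N\ge4$ with $D=(N/2)^{m+1}\ge N^{2q}$. Let $P_s$ and $\pi_s$ be given by Lemma 3. For $0\le s<s'<1$, choose $k\ge1$ with $D^{-k}\le s'-s<D^{-(k-1)}$. Then $N^{-2(k-1)}\ge D^{-(k-1)/q}\ge(s'-s)^{1/q}$, and so

$$P_{s'}(\pi_s)-P_s(\pi_s)\ge c\,(s'-s)^{1/q},\qquad c=\frac{\eta}{2N^2}.\tag{11}$$

This also holds for $s=s'$. Let $\lambda=\sqrt{C/c}$, and set

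$$G_x(\xi)=\lambda^2P_{\rho(x)}(\xi/\lambda),\qquad\gamma_x=\lambda\pi_{\rho(x)},\qquad R=\lambda\sqrt m .$$

We check the conditions of Proposition 6. Condition i) follows from Lemma 3 i). Condition ii) holds because a nondecreasing right-continuous function of an upper semicontinuous function is upper semicontinuous.

For condition iii), let $x_i\to x$. Pass to a subsequence that realizes the lower limit and along which $u(x_i)\to t$ and $\rho(x_i)\to\sigma$. After a further extraction, one of the following cases occurs.

1) We have $\rho(x_i)\le\rho(x)$ for all $i$. By (11) and (4), the lower limit is at least
$$t+C(\rho(x)-\sigma)^{1/q}\ge u(x).$$

2) We have $\rho(x_i)>\rho(x)$ for all $i$. Then $\sigma=\rho(x)$ by upper semicontinuity, so $t=u(x)$ by (4). By right-continuity, $G_{x_i}\to G_x$ uniformly. The lower limit therefore equals $u(x)$.

Proposition 6 completes the proof. □

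**Corollary 1**

- i) *A bounded function $u$ belongs to some $\mathcal S_m(A)$ if and only if $\kappa(u)<+\infty$. The least such $m\ge1$ satisfies*
$$2\kappa(u)-1\le m\le\max\{1,\lfloor2\kappa(u)\rfloor\}.$$
- ii) *Every problem satisfying (2.1) and (3.2) in dimension $m$ has the same marginal function as a problem in normal form in dimension $m+1$. The two problems thus have the same global and local solutions.*
- iii) *Let $B\subset\mathbb R^m$, and let $\Psi$ be a criterion that is Lipschitz for $d_H$, uniformly in $x$. Then $\Psi_{\mathcal M}$ is the marginal function of a problem in normal form in dimension $2m$.*

*Proof* Assertions i) and ii) follow by combining parts i) and ii) of Theorem 3. For iii), Proposition 4 gives $\kappa(\Psi_{\mathcal M})\le m<(2m+1)/2$. □

*Remark 3* Part iii) applies, for instance, to any finite alternation of infima and suprema over $\mathcal M(x)$ of a Lipschitz objective. Each such model has the same marginal function as a single inf-sup of the polynomial $Q_{2m}$ over the solutions of a convex lower level.

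*Remark 4*

1) Under the common solution assumption of [1], the maximum of $F(x,y,\cdot)$ over $\mathcal M(x)$ equals its maximum over $B$. The function $u$ is then lower semicontinuous, so it lies in the smallest class $\mathcal S_1(A)$.
2) The lower level objectives constructed here are $C^\infty$, and they cannot in general be taken polynomial. For semialgebraic data, $u$ and the sets $A_j(u,\epsilon)$ are semialgebraic. Since a semialgebraic function is continuous outside a subset of smaller dimension, $\beta(u,\epsilon)\le n+1$, and so $\kappa(u)=0$.

The following example proves the claims made in Example 2. It shows that the classes $\mathcal S_m([0,1])$ are all different.

*Example 3* Let $A=[0,1]$. We show that, for $0<\epsilon\le1$,

$$\epsilon^{-q}\le\beta(u_q,\epsilon)\le(2/\epsilon)^q+3,\tag{12}$$

and that

$$u_q\in\mathcal S_m(A)\iff q<\frac{m+1}2.\tag{13}$$

Set $E_l=\{\nu\le l\}$ and $c_l=(-1)^l(1+l)^{-1/q}$. The sets $E_l$ are closed. Indeed, from a sequence of sums of at most $l$ distinct powers of $\frac12$, one can extract a subsequence in which each ordered term is constant or tends to zero. By adding small powers, we also see that each point of $E_{l-1}$ lies in the closure of both $\{\nu=l-1\}$ and $\{\nu=l\}$.

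For $1\le l\le\epsilon^{-q}$ we have $|c_l-c_{l-1}|\ge\epsilon$. Hence $E_l\subset A_j$ implies $E_{l-1}\subset A_{j+1}$. Starting from $l=\lfloor\epsilon^{-q}\rfloor$ and $j=0$, we obtain the lower bound in (12).

Let $L=\lceil(2/\epsilon)^q\rceil$. Outside $E_L$ we have $|u_q|\le(2+L)^{-1/q}<\epsilon/2$, so $A_1\subset E_L$. Since $u_q$ is constant on $E_l\setminus E_{l-1}$, the inclusion $A_j\subset E_l$ implies $A_{j+1}\subset E_{l-1}$, where $E_{-1}=\emptyset$. Thus $A_{L+2}=\emptyset$, which proves the upper bound.

It follows that $\kappa(u_q)=q$, and Theorem 3 gives (13) when $q\ne p$. Suppose that $q=p$ and $u_q\in\mathcal S_m(A)$. With $V$ as in (6), set

$$\mu_l=\inf\{V(\mathcal M(x)):\nu(x)=l\}.$$

Given $x$ with $\nu(x)=l$, choose $x_i\to x$ with $\nu(x_i)=l+1$ and $\mathcal M(x_i)\to K\subset\mathcal M(x)$. Then $\Phi(x,K)=c_{l+1}$ and $V(K)\ge\mu_{l+1}$. By (6),

$$\mu_l\ge\mu_{l+1}+(c_l-c_{l+1})_+^{\,p}.$$

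For even $l$, the last term is at least $1/(l+1)$. Hence $\mu_l\to-\infty$, which contradicts the boundedness of $V$. This proves (13).

For $q\ge1$, the least $m$ allowed by (13) is $\lfloor2q\rfloor$. Moreover $u_q\notin\mathcal S_1(A)=\mathcal D(A)$, so $u_q$ has no representation (1).

The last example shows that the estimate in Theorem 3 i) is attained up to a constant factor.

*Example 4* Let $m\ge2$ and $A=[0,1]$. For $k\ge1$, set

$$I_k=(2^{-k},2^{1-k}],\qquad N_k=2^{k+1},\qquad D_k=2^{k(m+1)},\qquad h_k=\tfrac\eta2N_k^{-2}.$$

Let $P^k_s$ and $\pi^k_s$ be given by Lemma 3 for $N=N_k$. Let $\lambda_k$ be an affine bijection from a compact interval $J_k\subset\operatorname{int}I_k$ onto $[0,1]$. Define

$$r(x)=\max\{D_k-1-\nu(\lambda_k(x)),\,0\}\ \text{ on }J_k,\qquad r(x)=0\ \text{ on }I_k\setminus J_k.$$

For $x\in I_k$, let $u^*(x)=h_k$ if $r(x)$ is odd and $u^*(x)=0$ otherwise, and let

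$$G_x=P^k_{r(x)/D_k},\qquad\gamma_x=\pi^k_{r(x)/D_k}.$$

At the origin, set $u^*(0)=0$, $G_0=\phi$ and $\gamma_0=0$. Condition i) of Proposition 6 holds with $R=\sqrt m$. We verify conditions ii) and iii) at each point $x$.

- Let $x\in\operatorname{int}I_k$. For $x'$ near $x$ we have $r(x')\le r(x)$, so $G_{x'}\le G_x$. If $r(x')=r(x)$, then $u^*(x')=u^*(x)$ and $G_{x'}=G_x$. Otherwise, Lemma 3 iii) gives $G_x(\gamma_{x'})-G_{x'}(\gamma_{x'})\ge h_k\ge u^*(x)$, and $u^*(x')\ge0$.
- If $x=2^{-k}$ with $k\ge0$, then $u^*(x')=0$ and $G_{x'}=0$ for all $x'$ near $x$.
- If $x=0$, then $G_{x'}\le G_0$ and $u^*(x')\ge u^*(0)$ for all $x'$.

Hence $u^*$ is the marginal function of a problem in normal form in dimension $m$.

On the sets $\{\nu\circ\lambda_k=l\}$ with $0\le l\le D_k-1$, the function $u^*$ alternates between $h_k$ and $0$. The argument for the lower bound in (12) gives $\beta(u^*,h_k)\ge D_k=4^{kp}$. Since $h_k$ is proportional to $4^{-k}$, Theorem 3 i) and the monotonicity of the index show that $\beta(u^*,\epsilon)$ is of exact order $\epsilon^{-p}$.

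Thus the indices of $u^*$ and $u_p$ have the same order of growth, although $u^*\in\mathcal S_m(A)$ and $u_p\notin\mathcal S_m(A)$.

## 4 Conclusion

With compact strategy sets and continuous data, the strong-weak model represents every continuous criterion on the follower's solution set. Its marginal functions form the uniform closure of those of the partial cooperation model.

With a smooth objective, the number of follower variables matters, in contrast with the strong, weak and partial cooperation models. One variable gives exactly the partial cooperation class, and on $[0,1]$ every further variable gives new functions. The exponent $\kappa(u)$ determines the least number of variables unless $2\kappa(u)$ is an integer at least $2$, in which case it leaves two consecutive values.

For $m\ge2$, an intrinsic description of the elements of $\mathcal S_m(A)$ with $\kappa(u)=(m+1)/2$ remains open. By Examples 3 and 4, it must use more than the order of growth of the oscillation index.
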